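# When Can Plug-and-Play Proximal Gradient Descent Converge Exactly Under Prior Mismatch?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-and-play proximal gradient descent (PnP-PGD) with a mismatched MMSE denoiser reaches stationarity for the target objective if its proximal errors are summable. We ask when a wrong prior can actually produce summable errors. For a generic smooth log-concave target we prove that it cannot: for every nonzero forward operator and every wrong prior, the errors stay bounded away from zero for almost every measurement. Thus the reconstructions from a single pixel determine the whole prior. For a generic dataset of $J$ images in $\mathbb R^n$, the reconstructions from an operator $A\ne0$ determine the prior exactly when $J+\operatorname{rank}A>n$. Gaussian mixtures whose Wiener gains lie within a factor of two are exceptions, and this factor is sharp. Finally, equivariance changes the answer. Equivariant PnP can converge linearly to the exact solution with a wrong prior, on problems where plain PnP cannot do so with any wrong prior.

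## 1 Introduction

A linear inverse problem asks for an image $x\in\mathbb R^n$ given data $y=Ax+e$, where $A\in\mathbb R^{m\times n}$ is known and $e$ is noise. With $f(x)=\frac12\|Ax-y\|^2$ and $0<\lambda\|A\|^2<1$, the plug-and-play approach (Venkatakrishnan et al., 2013) runs

$$z_{k+1}=x_k-\lambda\nabla f(x_k),\qquad x_{k+1}=\mathsf D(z_{k+1}).\tag{PnP-PGD}$$

The MMSE denoiser $\mathsf D$ of a target prior $p$ is the proximal operator of a regularizer $\phi$ (Gribonval, 2011). The iteration is therefore proximal gradient descent on $F=\lambda f+\phi$.

Suppose that the denoiser of another prior $\hat p$ is used instead. Step $k$ then solves the proximal problem with an error $\epsilon_k$, and Xu, Li and Tang (2026a) show that $\nabla F(x_k)\to0$ if $\sum_k\epsilon_k<\infty$. Unlike the tolerances of an inner solver, these errors are not chosen by the user. This leads to our question.

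*Given $p$ and $A$, is there a prior $\hat p\neq p$, possibly tailored to $A$, whose errors are summable?*

One might expect many such priors. The reconstructions form an $m$-dimensional family in $\mathbb R^n$, and the two denoisers only need to agree along it. We show that typically there are none, even for $m=1$.

## 2 Theory

| Work | Method | Summability under mismatch |
|---|---|---|
| Shoushtari et al. (2024) | PnP-ADMM | hypothesis |
| Xu, Li and Tang (2026a,b) | PnP-PGD | hypothesis |
| Theorems 2.1 and 2.2 | PnP-PGD | excluded for every wrong prior |
| Theorem 2.3 | PnP-PGD | possible, with a sharp threshold |
| Theorem 2.4 | equivariant PnP-PGD | attained where plain PnP cannot attain it |

*Table 1: The status of the summable-error condition.*

Inexact proximal steps were analyzed by Schmidt et al. (2011). PnP-PGD with a matched denoiser was analyzed by X. Xu et al. (2020), Hurault et al. (2022) and Pritchard and Parhi (2025). The earlier works in Table 1 bound stationarity in terms of the mismatch errors, but do not determine which priors make these errors vanish. Liu (2026) studies a different rigidity question for MMSE regularizers, across noise levels. Tachella et al. (2023) study when measurements identify a signal model, and a single incomplete operator does not suffice there. We know of no earlier result that identifies a prior from its PnP reconstructions.

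Our contributions are as follows.

- We prove that one forward operator typically determines the prior among all probability measures.
- We give a sharp criterion for generic finite datasets and a sharp constant for Gaussian mixtures.
- We separate equivariant from plain PnP by their limits, where the known comparison concerns upper bounds.

### 2.1 PnP-PGD with an Invisible Mismatch

We rescale so that the denoiser noise level is $\sigma=1$. For a probability measure $q$ let

$$M_q(z)=\int e^{\langle z,x\rangle-\|x\|^2/2}\,q(dx).$$

The MMSE denoiser of $q$ is $\nabla\log M_q$, and its Jacobian is the posterior covariance. For the target $p$ write

$$h=\log M_p,\qquad g=\tfrac12\|\cdot\|^2-h,\qquad \mathsf D=\mathrm{Id}-\nabla g,\qquad \phi=h^*-\tfrac12\|\cdot\|^2,$$

where $h^*$ is the convex conjugate.

The mismatched denoiser is $\widehat{\mathsf D}=\nabla\log M_{\hat p}$. **No assumption is made on $\hat p$.** We write $\mathsf D'=\mathrm{Id}-\nabla g'$ for the deployed denoiser, which is $\widehat{\mathsf D}$ or its group average from Section 2.3. Along the iteration with $\mathsf D'$, the error is the suboptimality of $x_k$ in $\min_u\{\phi(u)+\frac12\|u-z_k\|^2\}$, namely

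$$\epsilon_k=h^*(x_k)+h(z_k)-\langle x_k,z_k\rangle\in[0,\infty].\tag{1}$$

**Definition 2.1.** The denoiser $\mathsf D'$ is *invisible* to $A$ if, for every $y$, the iterations with $\mathsf D$ and $\mathsf D'$ have a common fixed point. The prior $p$ is *$A$-rigid* if $\widehat{\mathsf D}$ is invisible only for $\hat p=p$.

Invisibility is decided on the *ridge*

$$\mathcal Z=\{z:\nabla g(z)\perp\ker A\}.$$

This is the set of denoiser inputs at target fixed points. Indeed, $x=\mathsf D(z)$ is a fixed point with input $z$ exactly when $\nabla g(z)=\lambda A^\top(y-Ax)$. This equation can be solved for $y$ exactly when $z\in\mathcal Z$.

### 2.2 Theoretical Analysis

**Assumption 2.1.** $0\prec\nabla^2g(z)\preceq LI$ for all $z$, with $L<1$.

The upper bound is the contractive-residual condition used by Xu, Li and Tang (2026a). The lower bound makes the target solution unique. We use this assumption only where stated.

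**Proposition 2.1.**

1. If the two iterations have no common fixed point for a given $y$, then $\liminf\epsilon_k>0$ for every $x_0$. Under Assumption 2.1, also $\liminf\|\nabla F(x_k)\|>0$.
2. Under Assumption 2.1, the target iteration has a unique fixed point $x^*(y)$, with input $z^*(y)$. Either $\mathsf D'=\mathsf D$ on $\mathcal Z$ and $\mathsf D'$ is invisible, or there is no common fixed point for almost every $y$.
3. Under Assumption 2.1, suppose that $x^*(y)$ is the only fixed point of the deployed iteration and that $\nabla^2g'(z^*(y))\succ0$. Then $x_k\to x^*(y)$ and $\epsilon_k\to0$ geometrically, for every $x_0$.

Fix $\kappa,\beta>0$. Let $\mathcal P$ be the set of probability densities $e^{-V}$ with $V$ convex, $\|\nabla V\|\le\kappa$, and $\nabla V$ $\beta$-Lipschitz. Coercive Huber-type regularizers are standard examples. By Lemma 3.3, $\mathcal P$ is complete in total variation and its members satisfy Assumption 2.1. A subset is *residual* if it contains a countable intersection of dense open sets.

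**Theorem 2.1 (One measurement determines the prior).** There is a residual set of $p\in\mathcal P$ that are $A$-rigid for every matrix $A\neq0$. For such $p$, every $A\ne0$, every $\hat p\ne p$, almost every $y$ and every $x_0$,

$$\liminf_k\epsilon_k>0\qquad\text{and}\qquad\liminf_k\|\nabla F(x_k)\|>0 .$$

For example, if $A$ reads one pixel, the curve $y\mapsto x^*(y)$ on any interval determines $p$. The Bayes estimator $\mathbb E[x\mid y]$ never has this property when $\ker A\neq\{0\}$. Convolving $p$ with a centered law on $\ker A$ leaves it unchanged.

The next result needs no convexity, and its genericity is in the sense of Lebesgue measure.

**Theorem 2.2 (Finite datasets).** Let $A\ne0$ and $p=\sum_{j=1}^Jw_j\delta_{\xi_j}$ with $w_j>0$. Suppose that the vectors $A(\xi_j-\xi_1)$, $j\ge2$, are linearly independent over $\mathbb Q$. Then $p$ is $A$-rigid if and only if the orthogonal projections of the $\xi_j$ onto $\ker A$ affinely span $\ker A$.

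In particular, for almost every dataset, $p$ is $A$-rigid if and only if

$$J+\operatorname{rank}A>n.$$

In the rigid case, every $\hat p\ne p$ has a nonempty open set of $y$ on which $\liminf\epsilon_k>0$ for every $x_0$.

Summable errors do occur for special targets. For a Gaussian mixture $p=\sum_{j=1}^Jw_j\mathcal N(\mu_j,\Sigma_j)$ with $w_j>0$ and $\Sigma_j\succ0$, call $\Gamma_j=\Sigma_j(\Sigma_j+I)^{-1}$ the *Wiener gains*.

**Theorem 2.3 (A sharp factor of two).**

1. Suppose that some symmetric $Q$ satisfies $\Gamma_j\prec Q\prec2\Gamma_j$ for all $j$. Then every non-injective $A$ admits families of invisible mismatched priors of arbitrarily large dimension. If also Assumption 2.1 holds and $g$ is strongly convex, they can be chosen so that $\epsilon_k\to0$ geometrically for all $y$ and $x_0$.
2. Let $n\ge2$, $J=2$ and $\Gamma_j=\gamma_jI$ with $\gamma_1>2\gamma_2$. Suppose that Assumption 2.1 holds, as it does for small $w_2$. If $\ker A$ is a line not orthogonal to $\mu_1-\mu_2$, then $p$ is $A$-rigid.

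For isotropic components, the condition in part 1 reads $\max_j\gamma_j<2\min_j\gamma_j$. Part 2 shows that the constant 2 cannot be increased. Part 1 also covers all mixtures with a common covariance.

**Remark 2.1.** These are statements about exact equality. The rigidity proofs use analytic continuation to large measurements and give no quantitative lower bound on the error floor. We also do not classify all rigid priors.

### 2.3 Equivariant PnP-PGD with an Invisible Mismatch

Let $G\subset O(n)$ be a finite group, and let $\mathcal P_G$ be the set of $G$-invariant members of $\mathcal P$. Equivariant PnP, or EPnP (Terris et al., 2024; Renaud et al., 2025), is based on the average

$$\widetilde{\mathsf D}(z)=\frac1{|G|}\sum_{T\in G}T^\top\widehat{\mathsf D}(Tz).$$

Xu, Li and Tang (2026a) deploy $\widetilde{\mathsf D}$ and show that averaging removes a variance term from the squared bias. The next theorem shows that it can also remove an error floor that is otherwise unavoidable.

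**Theorem 2.4.**

1. There is a residual set of $p\in\mathcal P_G$ that are $A$-rigid for every $A$ such that
$$\text{some unit vector }a\perp\ker A\text{ has }\langle a,Ta\rangle<0\text{ for all }T\in G\setminus\{I\}.\tag{2}$$
2. Let $p\in\mathcal P_G$ be arbitrary. Let $v$ satisfy $0<\|v\|<1/\kappa$, $Gv\subset\ker A$ and $\sum_TTv=0$. Then $\hat p=p+\partial_vp$ is a probability density and $\widetilde{\mathsf D}\ne\mathsf D$. For every $y$ and $x_0$:
   - plain PnP-PGD has $\liminf\epsilon_k>0$ and $\liminf\|\nabla F(x_k)\|>0$;
   - EPnP-PGD has $x_k\to x^*(y)$ and $\epsilon_k\to0$ geometrically.

Both parts apply to a standard task. Take square images of even side at least 8. Let $A$ average $2\times2$ blocks, and let $G$ consist of the eight flips and rotations. Choose a block with trivial stabilizer and let $\Pi=I-\frac18\sum_TT$. Applying $\Pi$ to the indicator of this block gives $a$, and applying it to a nonzero zero-sum pattern in the block gives $v$, up to scaling.

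So, for super-resolution with a generic invariant target, plain PnP misses the target solution with every wrong prior, while EPnP finds it with an explicit wrong prior.

**Remark 2.2.** Neither part holds for all $A$.

For part 1, suppose $AT=A$ for some $T\neq I$. Uniqueness gives $Tz^*(y)=z^*(y)$, so $\mathcal Z$ lies in a hyperplane $u^\perp$. Add a small multiple of $\partial_u^2\chi$, with $0\neq\chi\in C_c^\infty$, to $e^{-\|x\|^2/2}p$. This changes $M_p$ by a function divisible by $\langle u,z\rangle^2$, so the resulting mismatch is invisible.

For part 2, averaging can even destroy exactness when the kernel is not invariant. Take $p=\mathcal N(0,I_2)$, $\hat p=\mathcal N(0,\operatorname{diag}(1,2))$, $A=(1,0)$, and the group that swaps the coordinates. Then $\widehat{\mathsf D}=\operatorname{diag}(\frac12,\frac23)$ agrees with $\mathsf D=\frac12I$ on $\mathcal Z=\{z_2=0\}$, but $\widetilde{\mathsf D}=\frac7{12}I$ does not.

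## 3 Proofs

### 3.1 Warm-up

For every probability measure $q$, the function $M_q$ is entire on $\mathbb C^n$, and

$$|M_q(z)|\le M_q(\operatorname{Re}z)\le e^{\|\operatorname{Re}z\|^2/2}.\tag{3}$$

**Lemma 3.1 (Double zeros).** Suppose that $\widehat{\mathsf D}=\mathsf D$ on a set $\mathcal S$ that is a smooth image of an interval or of $\mathbb R^m$. Then for some $C>0$ the function

$$N=M_{\hat p}-CM_p$$

vanishes on $\mathcal S$ together with its gradient. If $N\equiv0$, then $\hat p=p$.

*Proof.* The gradient of $M_{\hat p}/M_p$ vanishes on $\mathcal S$, so this ratio equals a constant $C$ there. This gives the first claim. The second follows from uniqueness of Laplace transforms and normalization. ∎

The next lemma is a lacunary variant of the classical uniqueness theorems of Carlson and Hardy.

**Lemma 3.2.** Let $H$ be entire on $\mathbb C$ with $|H(s)|\le Be^{(\operatorname{Re}s)^2/2}$, where $B\ge1$. Suppose that there are $\delta>0$ and $R_k\to\infty$ such that $|H(s)|\le e^{-\delta s^2}$ on $[R_k,R_k^k]$ for all large $k$. Then $H\equiv0$.

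*Proof.* Put $\Phi(\zeta)=H(\sqrt\zeta)/B$ on $\{\operatorname{Im}\zeta\ge0,\ |\zeta|\ge1\}$. If $\Phi\not\equiv0$, Carleman's formula (Titchmarsh, 1939, §3.7) shows that

$$\frac1{\pi\rho}\int_0^\pi\log|\Phi(\rho e^{i\vartheta})|\sin\vartheta\,d\vartheta+\frac1{2\pi}\int_1^\rho\Big(\frac1{x^2}-\frac1{\rho^2}\Big)\log|\Phi(x)\Phi(-x)|\,dx$$

is bounded below as $\rho\to\infty$.

We have $\log|\Phi(\zeta)|\le|\zeta|/2$, so the first term is at most $1/\pi$. Also $\log|\Phi(-x)|\le0$ for $x\geq1$. Take $r=R_k^2$ and $\rho=r^k$. The second integral is then at most

$$\tfrac12\log r-\delta(k-1)\log r+\delta/2,$$

which tends to $-\infty$. This is a contradiction. ∎

**Lemma 3.3.** The space $\mathcal P_G$ is complete in $L^1$. Its members satisfy Assumption 2.1 with $L=\beta/(1+\beta)$.

*Proof.* An $L^1$-Cauchy sequence has a subsequence converging almost everywhere to a probability density. The potentials are uniformly Lipschitz, so they converge locally uniformly along this subsequence. All defining conditions pass to the limit.

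Fix $z$ and a unit vector $u$, and let $X=\langle u,x\rangle$ under the posterior given $z$. Then $u^\top\nabla^2g(z)u=1-\operatorname{Var}X$. The posterior potential is $(1+\beta)$-smooth, so the Cramér–Rao inequality gives $\operatorname{Var}X\ge1/(1+\beta)$.

The density of $X$ is proportional to $e^{-W(r)-(r-\langle u,z\rangle)^2/2}$, where

$$e^{-W(r)}=\int_{u^\perp}p(ru+t)\,e^{-\|t-P_{u^\perp}z\|^2/2}\,dt.$$

The function $W$ is Lipschitz, and it is convex by Prékopa's theorem. It is not affine, because $e^{-W}$ is integrable. Integration by parts now gives $1-\operatorname{Var}X=\operatorname{Cov}(W'(X),X)>0$. ∎

### 3.2 Proof of Proposition 2.1

The potential of $\widehat{\mathsf D}$ is $-\log\int e^{-\|z-x\|^2/2}\hat p(dx)$. Hence $g'$ is real analytic and coercive, and $h'=\frac12\|\cdot\|^2-g'$ is convex. These properties survive group averaging.

Put $\phi'=(h')^*-\frac12\|\cdot\|^2$. Then $\phi'\ge g'$, and $\mathsf D'(z)$ minimizes $\phi'+\frac12\|\cdot-z\|^2$. With $F'=\lambda f+\phi'$, the standard descent inequality reads

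$$F'(x_{k+1})\le F'(x_k)-\tfrac12(1-\lambda\|A\|^2)\|x_{k+1}-x_k\|^2,\qquad k\geq1 .$$

So the iterates are bounded, their increments tend to zero, and every cluster point is a fixed point. Taking $\hat p=p$ shows that target fixed points always exist.

*Part 1.* The expression (1) is lower semicontinuous in $(x_k,z_k)$ and vanishes only if $x_k=\mathsf D(z_k)$. If $\liminf\epsilon_k=0$, some cluster point is therefore a common fixed point.

Under Assumption 2.1, $h$ is $(1-L)$-strongly convex. So $F$ is $C^1$ on $\mathbb R^n$, and its critical points are the target fixed points. The same argument then applies to $\|\nabla F(x_k)\|$.

*Part 2.* We have $\|\nabla\mathsf D\|<1$ pointwise and $\|I-\lambda A^\top A\|\le1$. The target iteration thus strictly decreases distances and has only one fixed point. By the implicit function theorem, $z^*:\mathbb R^m\to\mathcal Z$ is real analytic. It is onto, by Section 2.1.

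A common fixed point exists exactly when $(\mathsf D'-\mathsf D)(z^*(y))=0$. This analytic function of $y$ vanishes either identically or only on a null set.

*Part 3.* The only cluster point is $x^*$, so $x_k\to x^*$. Since $0\preceq\nabla\mathsf D'(z^*)\prec I$, the convergence is geometric. Finally, $h^*$ is $(1-L)^{-1}$-smooth, so

$$\epsilon_k\le\frac{\|\mathsf D'(z_k)-\mathsf D(z_k)\|^2}{2(1-L)}=O(\|z_k-z^*\|^2).\qquad∎$$

### 3.3 Proof of Theorem 2.1 and Theorem 2.4(1)

Theorem 2.1 is the case $G=\{I\}$ of Theorem 2.4(1), combined with Proposition 2.1. The idea is that a generic ridge follows each of many lines extremely closely over long intervals. A double zero along the ridge then forces $N$ to vanish on all these lines.

For $p\in\mathcal P_G$, a unit vector $a$, and $c\in\mathbb R^n$, define

$$z_{p,a}(s)=\operatorname*{arg\,min}_{\langle a,z\rangle=s}g(z),\qquad \ell_{a,c}(s)=sa-P_{a^\perp}c .$$

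At $z_{p,a}(s)$ the gradient of $g$ is parallel to $a$. So this point lies in $\mathcal Z$ whenever $a\perp\ker A$. It is continuous in $(p,a,s)$, because $L^1$ convergence of priors gives locally uniform convergence of the strictly convex, coercive functions $g$.

For $\theta\in(1/\sqrt2,1)$ put

$$\mathcal C_c=\{x:\langle x,c\rangle\ge\langle x,Tc\rangle\text{ for all }T\in G\},\qquad K_{c,\theta}=\{a:\|a\|=1,\ \overline B(a,\theta)\subset\mathcal C_c\}.$$

The set $K_{c,\theta}$ is compact.

**Lemma 3.4.** Fix $c$ and $\theta$. For a dense set of $p\in\mathcal P_G$,

$$\|z_{p,a}(s)-\ell_{a,c}(s)\|\le e^{-\theta^2s^2/2+O(s)}\qquad(s\to\infty),$$

uniformly in $a\in K_{c,\theta}$.

*Proof. Step 1: changing the tails.* For a convex $\kappa$-Lipschitz function $U$, let

$$\operatorname{env}U(x)=\min_u\{U(u)+\tfrac\beta2\|u-x\|^2\}.$$

This Moreau envelope is convex, $\kappa$-Lipschitz and $\beta$-smooth. It lies between $U-\kappa^2/(2\beta)$ and $U$, and the minimum is attained within distance $\kappa/\beta$ of $x$.

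Let $e^{-V}\in\mathcal P_G$. The conjugate $V^*$ is $\beta^{-1}$-strongly convex, with domain in $\overline B(0,\kappa)$. So $V=\operatorname{env}U$ for the convex, invariant, $\kappa$-Lipschitz function $U=(V^*-\|\cdot\|^2/(2\beta))^*$. For $i\ge2$ set

$$U_i(x)=\max\Big\{(1-\tfrac1i)U(x),\ \kappa\max_{T\in G}\|x+Tc\|-i\Big\},\qquad V_i=\operatorname{env}U_i .$$

Then $V_i\to V$ pointwise, and $V_i\ge V/2-O(1)$ uniformly in $i$. The function $e^{-V/2}$ is integrable, since log-concave densities have exponential tails. Hence the normalized densities $p_i\propto e^{-V_i}$ lie in $\mathcal P_G$ and converge to $e^{-V}$ in $L^1$.

Fix $i$ and take $p=p_i$. On $\mathcal C_c$, outside a bounded set, $U_i(x)=\kappa\|x+c\|-i$. So there is a constant $c_1$ such that, for large $s$ and all $a\in K_{c,\theta}$,

$$p(x)=q(x):=c_1e^{-\kappa\|x+c\|}\qquad\text{on }B(sa,\theta s-\kappa/\beta).$$

*Step 2: locating the ridge.* Let $\bar p=e^{-g}$ and $\bar q$ be the convolutions of $p$ and $q$ with $e^{-\|\cdot\|^2/2}$. Within distance 1 of $\ell=\ell_{a,c}(s)$,

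$$|\bar p-\bar q|+\|\nabla\bar p-\nabla\bar q\|\le e^{-\theta^2s^2/2+O(s)},\qquad \bar q\ge e^{-O(s)},\qquad\|\nabla\bar q\|\le\kappa\bar q .$$

Therefore $\|\nabla g+\nabla\log\bar q\|\le\varepsilon(s)$ there, with $\varepsilon(s)=e^{-\theta^2s^2/2+O(s)}$.

Now $-\log\bar q(z)=\psi(\|z+c\|)$ is convex and coercive, so $\psi'\ge c_0>0$ at large radii. Also $\ell+c$ is parallel to $a$. For large $s$ and $t\perp a$ with $\|t\|=r\le1$, it follows that

$$\langle\nabla g(\ell+t),t\rangle\ge\frac{c_0r^2}{2s}-\varepsilon(s)r .$$

This is positive for $r=4s\varepsilon(s)/c_0$. By convexity, the minimizer of $g$ on $\ell+a^\perp$ lies within this distance of $\ell$. ∎

*Proof of Theorem 2.4(1).* Put $\omega=\frac12(\theta^2+\frac12)$, so that $\frac12<\omega<\theta^2$. Let $\mathcal U_{c,\theta,k}$ be the set of $p\in\mathcal P_G$ for which some $R\ge k$ satisfies

$$\|z_{p,a}(s)-\ell_{a,c}(s)\|^2<e^{-\omega s^2}\qquad\text{for all }a\in K_{c,\theta},\ s\in[R,R^k].$$

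This set is open by continuity and compactness, and dense by Lemma 3.4. Take $p$ in the intersection of these sets over all $c\in\mathbb Q^n$, all rational $\theta\in(1/\sqrt2,1)$, and all integers $k\ge2$.

Let $A$ and $a$ satisfy (2), and let $\widehat{\mathsf D}$ be invisible. By Proposition 2.1 and Lemma 3.1, $N$ and $\nabla N$ vanish at every $z_{p,a}(s)$.

For $T\ne I$, the distance from $a$ to the hyperplane $(a-Ta)^\perp$ is $\|a-Ta\|/2>1/\sqrt2$. So there is a rational $\theta$ such that $a\in K_{c,\theta}$ for all $c$ near $a$. Fix such a rational $c$, and let $H(s)=N(\ell_{a,c}(s))$.

By (3), $|H(s)|\le Be^{(\operatorname{Re}s)^2/2}$ on $\mathbb C$. By (3) and Cauchy's estimates, $\|\nabla^2N\|\le e^{s^2/2+O(s)}$ within distance 1 of $\ell_{a,c}(s)$, as $s\to+\infty$. Taylor's formula at the double zero $z_{p,a}(s)$ then gives

$$|H(s)|\le e^{-(\omega-1/2)s^2+O(s)}$$

on intervals $[R_k,R_k^k]$ with $R_k\ge k$. Lemma 3.2 yields $H\equiv0$.

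In particular $N(-c)=H(-\langle a,c\rangle)=0$. This holds for all rational $c$ near $a$. So $N\equiv0$, and $\hat p=p$. ∎

### 3.4 Proof of Theorem 2.2

Let $b_j=P_{\ker A}\xi_j$. Suppose first that these points do not affinely span $\ker A$. Then some unit vector $v\in\ker A$ has $\langle v,\xi_j\rangle=c$ for all $j$, and $\langle v,z\rangle=c$ on $\mathcal Z$. For $\hat p=p*\frac12(\delta_v+\delta_{-v})$ we have

$$M_{\hat p}/M_p=e^{-1/2}\cosh(\langle v,z\rangle-c).$$

Its gradient vanishes on $\mathcal Z$, so $p$ is not rigid.

Now suppose that the $b_j$ span and that $\widehat{\mathsf D}$ is invisible.

*Step 1: a branch of the ridge.* Call a unit vector $a\perp\ker A$ *good* if the numbers $\langle a,\xi_j-\xi_1\rangle$, $j\ge2$, are independent over $\mathbb Q$. By hypothesis this excludes only countably many proper subspaces of $(\ker A)^\perp$. The condition does not depend on the ordering of the points.

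Fix a good $a$, and order $\alpha_j=\langle a,\xi_j\rangle$ so that $\alpha_1>\dots>\alpha_J$. Put

$$c_j=w_je^{-\|\xi_j\|^2/2},\qquad \delta_j=\alpha_1-\alpha_j,\qquad \eta_j(s)=e^{-\delta_js}.$$

For $t\in\ker A$, the point $sa+t$ lies in $\mathcal Z$ exactly when

$$\sum_j\eta_jc_je^{\langle b_j,t\rangle}(b_j-t)=0 .$$

Keep $\eta_1=1$ and treat $\eta=(\eta_2,\dots,\eta_J)$ as free variables, as in Bohr's lift of Dirichlet series. Near $\eta=0$ the implicit function theorem gives an analytic solution $t=\tau(\eta)$ with $\tau(0)=b_1$. Each $\partial_j\tau(0)$ is a positive multiple of $b_j-b_1$. So the image of $\tau$ contains an open subset of $\ker A$.

Let $z(s)=sa+\tau(\eta(s))$ for large $s$, and choose $y$ for which $z(s)$ is the input of a target fixed point. Any other such input lies within distance $d=\operatorname{diam}\{\xi_j\}$ of $z(s)$, because fixed points lie in the convex hull of the data. On that ball the posterior concentrates on $\xi_1$ as $s\to\infty$, so eventually $\|\nabla\mathsf D\|\le\frac12$ there. The target fixed point is thus unique.

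Invisibility now gives $\widehat{\mathsf D}(z(s))=\mathsf D(z(s))$ for large $s$. By Lemma 3.1, $N=M_{\hat p}-CM_p$ and $\nabla N$ vanish along this curve.

*Step 2: a constraint on the support of $\hat p$.* Let $\nu=e^{-\|x\|^2/2}\hat p$ and $r(x)=\alpha_1-\langle a,x\rangle$. Let $S$ be the set of nonnegative integer combinations of the $\delta_j$, which is locally finite. We claim that $r(x)\in S$ for $\nu$-almost every $x$.

Suppose not. Let $\nu'$ be the restriction of $\nu$ to $\{r\notin S\}$, and choose $\Delta>0$ with $\nu'(r<\Delta)>0$. We have

$$\int e^{-sr(x)+\langle x,\tau(\eta(s))\rangle}\,\nu(dx)=Ce^{-\alpha_1s}M_p(z(s)).$$

The right side is a convergent power series in $\eta(s)$. So is the contribution to the left side of each slice $\{r=\delta\}$ with $\delta\in S$. The slices with $\delta\ge\Delta$ contribute $O(e^{-\Delta s})$ in total. Hence, for some coefficients $d_\delta$,

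$$I(s):=\int e^{-sr(x)+\langle x,\tau(\eta(s))\rangle}\,\nu'(dx)=\sum_{\delta\in S,\ \delta<\Delta}d_\delta e^{-\delta s}+O(e^{-\Delta s}).$$

Fatou's lemma gives $e^{\Delta s}I(s)\to\infty$, so some coefficient is nonzero. For the smallest such $\delta$, the function $e^{\delta s}I(s)$ has a finite nonzero limit.

If $\nu'(r<\delta)>0$, this limit is infinite by Fatou's lemma. Otherwise $r>\delta$ holds $\nu'$-almost everywhere, and the limit is zero by dominated convergence. Both cases are contradictions, which proves the claim.

*Step 3: using both ends.* By Step 2, $\nu$-almost every $x$ satisfies $\langle a,x\rangle=\sum_jn_j\alpha_j$ with integers $n_j$ such that $\sum_jn_j=1$ and $n_j\ge0$ for $j\ne1$. Applying Steps 1 and 2 to $-a$ gives such a representation with $n_j\ge0$ for $j\ne J$.

The representation is unique, by rational independence. So all $n_j$ are nonnegative, and $\langle a,x\rangle$ is one of the $\alpha_j$.

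Apply this to a countable dense set of good vectors. For $\nu$-almost every $x$, the polynomial $a\mapsto\prod_j\langle a,x-\xi_j\rangle$ then vanishes on $(\ker A)^\perp$. Thus $\hat p$ is supported on the affine spaces $\xi_j+\ker A$.

*Step 4: conclusion.* By Step 3 we may write $N(sa+t)=\sum_je^{\alpha_js}N_j(t)$ for $t\in\ker A$. Here $N_j$ is the Laplace transform, along $\ker A$, of the signed measure $\nu|_{\xi_j+\ker A}-Cc_j\delta_{\xi_j}$. Along $\eta=\eta(s)$,

$$\sum_j\eta_jN_j(\tau(\eta))=0,\qquad\sum_j\eta_j\nabla N_j(\tau(\eta))=0 .$$

Distinct monomials in $\eta(s)$ decay at distinct exponential rates, by rational independence. Both identities therefore hold for all $\eta$ near 0.

Differentiate the first identity in $\eta_j$ and use the second. This gives $N_j(\tau(\eta))=0$ for $j\ge2$, and then also for $j=1$. Each $N_j$ vanishes on an open subset of $\ker A$, hence identically. So $\hat p=p$.

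Finally, the set of $y$ with a common fixed point is closed, since target fixed points lie in a compact set. For $\hat p\ne p$ its complement is therefore open and nonempty, and Proposition 2.1(1) applies. For almost every dataset the rational independence holds, and the $b_j$ span exactly when $J>\dim\ker A$. ∎

### 3.5 Proof of Theorem 2.3

The function $e^{-\|x\|^2/2}p$ is a positive combination of Gaussian densities with covariances $\Gamma_j$. Its Laplace transform is

$$M_p(z)=\sum_jc_j\exp\big(\tfrac12z^\top\Gamma_jz+\langle(I-\Gamma_j)\mu_j,z\rangle\big),\qquad c_j>0 .$$

*Part 1.* Take $0\ne v\in\ker A$. The function $u=\partial_vM_p-\langle v,z\rangle M_p=-M_p\,\partial_vg$ vanishes on $\mathcal Z$, but not identically. For a polynomial $P$ put

$$N_P(z)=P(z)\,u(z)^2\,e^{-z^\top Qz/2}.$$

The quadratic forms in the exponents of $N_P$ have matrices $\Gamma_{ij}=\Gamma_i+\Gamma_j-Q$. The hypothesis gives $0\prec\Gamma_{ij}\prec\Gamma_i$.

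By the first inequality, $N_P$ is the Laplace transform of a function $\nu_P$ that is a finite sum of polynomials times Gaussian densities with covariances $\Gamma_{ij}$. By the second, $|\nu_P|\le C_Pe^{-\|x\|^2/2}p$.

So, for all sufficiently small $P$ of any fixed degree,

$$\hat p\propto p+e^{\|x\|^2/2}\nu_P$$

is a probability density with $M_{\hat p}\propto M_p+N_P$. Since $N_P$ and $\nabla N_P$ vanish on $\mathcal Z$, the denoiser $\widehat{\mathsf D}$ is invisible. Different $P$ give different priors, because the functions $M_p+N_P$ are distinct and agree on $\mathcal Z$.

The ratio $N_P/M_p$ is bounded together with its first two derivatives. If $g$ is strongly convex, then so is $g'$ for small $P$. The deployed iteration then has only one fixed point, and Proposition 2.1(3) applies.

*Part 2.* Translate so that $\mu_1=0$, and let the unit vector $v$ span $\ker A$. Up to a constant,

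$$g(z)=\tfrac12(1-\gamma_1)\|z\|^2-\log(1+\rho(z)),\qquad \rho(z)=\frac{c_2}{c_1}e^{-(\gamma_1-\gamma_2)\|z\|^2/2+(1-\gamma_2)\langle\mu_2,z\rangle}.$$

The Hessian of the logarithmic term tends to zero uniformly as $w_2\to0$. This justifies the remark about Assumption 2.1.

The ridge is a graph $\{x+\tau(x)v:x\perp v\}$, on which

$$(1-\gamma_1)\tau+\rho\,(1-\gamma_2)(\tau-\langle\mu_2,v\rangle)=0.$$

Thus $\tau(x)$ lies strictly between $0$ and $\langle\mu_2,v\rangle$, and

$$0<|\tau(x)|\le e^{-(\gamma_1-\gamma_2)\|x\|^2/2+O(\|x\|)}\qquad(\|x\|\to\infty).\tag{4}$$

Let $\widehat{\mathsf D}$ be invisible, and take $N$ from Lemma 3.1. On the ridge, $M_{\hat p}=CM_p=O(e^{\gamma_1\|x\|^2/2})$. The convex function $\log M_{\hat p}$ lies between an affine function and $\|z\|^2/2$, so its gradient is $O(1+\|z\|)$. Together with (3), this gives

$$\max_{t\in\mathbb C,\ |t|=1}|N(x+tv)|\le e^{\gamma_1\|x\|^2/2+O(\|x\|)}.\tag{5}$$

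Suppose $N\not\equiv0$. Write $N(x+tv)=t^kN_k(x,t)$, with $N_k$ entire and $N_k(\cdot,0)\not\equiv0$. Since $\tau(x)\ne0$, the function $N_k(x,\cdot)$ has a double zero at $\tau(x)$. Dividing by the square of the corresponding Blaschke factor, and using (4) and (5), we get for large $x$

$$|N_k(x,0)|\le\tau(x)^2\max_{|t|=1}|N(x+tv)|\le e^{-(\gamma_1/2-\gamma_2)\|x\|^2+O(\|x\|)} .$$

For any unit vector $u\perp v$, the function $H(s)=N_k(su,0)$ satisfies the growth condition of Lemma 3.2, by (3) and the maximum principle. It satisfies the decay condition because $\gamma_1>2\gamma_2$. Hence $N_k(\cdot,0)\equiv0$, a contradiction. So $N\equiv0$ and $\hat p=p$. ∎

### 3.6 Proof of Theorem 2.4(2)

The function $\hat p=p\,(1-\partial_vV)$ is positive and has integral one. Differentiation commutes with Gaussian convolution, so $\|\nabla g\|\le\kappa$, and the potential of $\widehat{\mathsf D}$ is

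$$\hat g=g-\log(1-\langle v,\nabla g\rangle).$$

*Plain PnP.* On $\mathcal Z$ we have $\langle v,\nabla g\rangle=0$, so $\widehat{\mathsf D}-\mathsf D=-\nabla^2g\,v\ne0$ there. No $y$ has a common fixed point, and Proposition 2.1(1) applies.

*EPnP.* Since $\nabla g(Tz)=T\nabla g(z)$, the potential of $\widetilde{\mathsf D}$ is

$$\tilde g=g+\Psi(\nabla g),\qquad\Psi(q)=-\frac1{|G|}\sum_T\log(1-\langle Tv,q\rangle).$$

Therefore

$$\nabla\tilde g=\nabla g+\nabla^2g\,w,\qquad w=\frac1{|G|}\sum_T\frac{Tv}{1-r_T}\in\ker A,\qquad r_T=\langle Tv,\nabla g\rangle .$$

Because $\sum_Tr_T=0$,

$$\langle w,\nabla g\rangle=\frac1{|G|}\sum_T\frac{r_T^2}{1-r_T}\ge0.\tag{6}$$

This is positive wherever $\partial_vg\ne0$. Hence $w\not\equiv0$ and $\widetilde{\mathsf D}\ne\mathsf D$.

On $\mathcal Z$ all $r_T$ vanish, so $w=|G|^{-1}\sum_TTv=0$ and $\widetilde{\mathsf D}=\mathsf D$. Thus $x^*(y)$ is a fixed point of EPnP.

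Conversely, at the input of any EPnP fixed point we have $\nabla\tilde g\perp\ker A$. Taking the inner product with $w$ gives

$$0=\langle w,\nabla g\rangle+w^\top\nabla^2g\,w .$$

By (6) and $\nabla^2g\succ0$, this forces $w=0$. The two denoisers then agree at this input, so the fixed point is $x^*(y)$.

Finally, on $\mathcal Z$,

$$\nabla^2\tilde g=\nabla^2g+\nabla^2g\,\nabla^2\Psi(\nabla g)\,\nabla^2g\succ0,$$

because $\Psi$ is convex. Proposition 2.1(3) completes the proof. ∎
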